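# Almost Sure Convergence of the One-dimensional Kohonen Algorithm by a Comparison Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the Kohonen algorithm with one-dimensional units and stimuli, started from an ordered state, converges *a.s.* to its unique ordered equilibrium. The stimuli have a positive log-concave density on $]0,1[$, the neighborhood function is non-negative and non-increasing, and the learning rate is non-summable and tends to $0$ fast enough ($o(1/\ln t)$ suffices). This contains the theorem of Benaïm, Fort and Pagès. The proof compares the upper and lower limits of the weights directly, with no differential equation, Jacobian matrix or index theory.

## 1 Introduction

The *a.s.* convergence of Kohonen's algorithm [14] in dimension one was proved by Cottrell and Fort [7] for uniform stimuli and two neighbors. Fort and Pagès [9] treated more general neighborhood functions and showed that log-concavity makes the equilibria locally stable. Sadeghi [16] observed that the mean dynamics is cooperative. Benaïm, Fort and Pagès [5, 6] then obtained global convergence from the Poincaré–Hopf formula, Hirsch's theorem on strongly monotone flows [10] and a Kushner & Clark theorem [15]. To my knowledge, no simpler proof of their result has appeared. We replace these three tools by two elementary facts about the mean function. Apart from textbook analysis and probability, the only result used without proof is the Azuma–Hoeffding inequality.

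We first fix the notation. The units are $1,\dots,n$. The neighborhood function $\sigma:\mathbb Z\to[0,1]$ is even, non-increasing on $\mathbb N$, and $\sigma(0)=1$. The stimuli $\omega^t$, $t\ge1$, are i.i.d. with a density $f$ such that

$$(LC)\qquad f>0\text{ and }\ln f\text{ is concave on }]0,1[,\qquad f=0\text{ elsewhere.}$$

The learning rates $\varepsilon_t\in\,]0,1[$ are deterministic and satisfy

$$(S)\qquad \sum_t\varepsilon_t=+\infty,\qquad \sum_t e^{-c/\varepsilon_t}<+\infty\ \text{ for every }c>0.$$

The second condition forces $\varepsilon_t\to0$. It holds if $\sum_t\varepsilon_t^p<+\infty$ for some $p>0$, and also if $\varepsilon_t\ln t\to0$.

Let $F_n^+:=\{0<x_1<\dots<x_n<1\}$ and let $K:=\{0\le x_1\le\dots\le x_n\le1\}$ be its closure. Inequalities between vectors are meant componentwise. For $x\in K$ put

$$\tilde x_1:=0,\qquad \tilde x_k:=\frac{x_{k-1}+x_k}{2}\ \ (2\le k\le n),\qquad \tilde x_{n+1}:=1.$$

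The *cell* of unit $k$ is $]\tilde x_k,\tilde x_{k+1}]$. Starting from $X^0\in K$, independent of the stimuli, each iteration has two phases.

(i) *Competition.* The winner is $\kappa(X^{t-1},\omega^t)$, where

$$\kappa(x,\omega):=1+\#\{k:\ 2\le k\le n,\ \tilde x_k<\omega\},\qquad \omega\in\mathbb R. \tag{1}$$

(ii) *Cooperation.* For every unit $i$,

$$X_i^{t}=X_i^{t-1}-\varepsilon_t\,\sigma\big(\kappa(X^{t-1},\omega^t)-i\big)\,(X_i^{t-1}-\omega^t).$$

For $\omega\in\,]0,1]$, the winner is the unit whose cell contains $\omega$, so its weight is nearest to $\omega$. If some weights coincide, (1) breaks the tie as the formula for the mean function in [5] does. Note that

$$\omega<x_i\ \Rightarrow\ \kappa(x,\omega)\le i,\qquad\qquad \omega>x_i\ \Rightarrow\ \kappa(x,\omega)\ge i. \tag{2}$$

The mean function of the algorithm is $-h$, where

$$h_i(x):=\int\sigma\big(\kappa(x,\omega)-i\big)\,(x_i-\omega)\,f(\omega)\,d\omega,\qquad x\in K.$$

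An *equilibrium* is a zero of $h$ in $K$.

## 2 Earlier results

The results in this section are recalled for comparison and credit. Whatever we need from them is proved in Section 4.

- *Self-organization.* Ordered states are absorbing [7, 9].

- *Convergence.* Theorem 4 of [5] states that $X^t$ converges *a.s.* to the unique equilibrium, which lies in $F_n^+$, under three assumptions (see also [8, Theorem 2]):

  (a) $(LC)$ holds, and either $\ln f$ is strictly concave or $f(0_+)+f(1_-)>0$;

  (b) $(H_\sigma)$: $\sigma(k_0+1)<\sigma(k_0)$ for some integer $0\le k_0\le\frac{n-1}2$;

  (c) $\sum_t\varepsilon_t=+\infty$ and $\sum_t\varepsilon_t^{1+q/2}<+\infty$ for some $q\ge2$.

  That $(H_\sigma)$ keeps the equilibria inside $F_n^+$ is credited in [5] to Sadeghi [16].

- *Related methods.* Proving convergence by showing that an upper limit is a subsolution and a lower limit is a supersolution, and then comparing them, is the method of Barles and Perthame [2] and Barles and Souganidis [3] for viscosity solutions. The fluctuation lemma of Hirsch, Hanisch and Gabriel [11] plays a similar role for differential equations. Log-concavity is the classical source of uniqueness in scalar quantization, which is the case $\sigma=\mathbf 1_{\{0\}}$ (Trushkin [17], Kieffer [13]). The noise estimate (7) below is standard (see [4, Section 4]).

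What this note adds is the comparison principle of Proposition 1(iii) and its use to bypass the O.D.E. method.

## 3 *A.s.* convergence to the unique equilibrium

Conditions $(LC)$ and $(S)$ are assumed throughout. There are two steps:

– a deterministic one: every ordered vector where $h\le0$ lies below every ordered vector where $h\ge0$;

– a probabilistic one: $h\le0$ at the upper limit of the weights, and $h\ge0$ at their lower limit.

**Proposition 1** *(i) The algorithm stays in $K$, and $h$ is continuous on $K$.*

*(ii) (Cooperativity.) If $x,y\in K$, $x\le y$ and $x_i=y_i$, then $h_i(x)\ge h_i(y)$.*

*(iii) (Comparison.) If $x,y\in K$ and $h(x)\le0\le h(y)$, then $x\le y$.*

*(iv) If $(H_\sigma)$ holds, every equilibrium belongs to $F_n^+$.*

Set $\overline X_i:=\limsup_tX_i^t$ and $\underline X_i:=\liminf_tX_i^t$. Upper and lower limits preserve inequalities, so $\overline X$ and $\underline X$ belong to $K$.

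**Proposition 2** *Almost surely, $h(\overline X)\le0\le h(\underline X)$.*

The main result follows at once.

**Theorem 3** *Assume $(LC)$ and $(S)$, and let $\sigma:\mathbb Z\to[0,1]$ be even and non-increasing on $\mathbb N$, with $\sigma(0)=1$. Then $h$ has exactly one zero $x^*$ in $K=\overline{F_n^+}$, and $X^t\to x^*$ a.s. whenever $X^0\in K$. If $(H_\sigma)$ also holds, then $x^*\in F_n^+$.*

*Proof.* Proposition 2 and Proposition 1(iii) give $\overline X\le\underline X$ *a.s.* Hence $X^t$ converges *a.s.*, and by Proposition 2 its limit is a zero of $h$. In particular a zero exists. Any two zeros $x,y$ satisfy $x\le y\le x$ by Proposition 1(iii), so the zero is unique. The last assertion is Proposition 1(iv). ∎

Since (a) implies $(LC)$ and (c) implies $(S)$, Theorem 3 contains Theorem 4 of [5].

## 4 Proofs

### Proof of Proposition 1

**(i)** Consider one iteration from $x\in K$, with stimulus $\omega$, winner $k$ and rate $\varepsilon$. The new weights $x'_j$ lie between $x_j$ and $\omega$, hence in $[0,1]$. They satisfy $x'_j-\omega=a_j(x_j-\omega)$, where $a_j:=1-\varepsilon\sigma(k-j)>0$. Let $j<n$.

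If $k\le j$, then $a_j\le a_{j+1}$, and $\omega\le x_{j+1}$ by (2). So

$$a_j(x_j-\omega)\le a_j(x_{j+1}-\omega)\le a_{j+1}(x_{j+1}-\omega).$$

If $k>j$, then $a_j\ge a_{j+1}$, and $\omega\ge x_j$ by (2). So

$$a_j(x_j-\omega)\le a_{j+1}(x_j-\omega)\le a_{j+1}(x_{j+1}-\omega).$$

In both cases $x'_j\le x'_{j+1}$.

Unless $\omega$ is one of the points $\tilde x_k$, the map $\kappa(\cdot,\omega)$ is constant near $x$. Dominated convergence then shows that $h$ is continuous.

**(ii)** We locate the stimulus relative to $x_i$. With $w_i(x,u):=\sigma\big(\kappa(x,x_i+u)-i\big)$,

$$h_i(x)=-\int u\,w_i(x,u)\,f(x_i+u)\,du. \tag{3}$$

Let $x,y\in K$, and let $i$ be an index at which $x_j-y_j$ is maximal. We claim that

$$w_i(x,u)\le w_i(y,u)\ \text{ for }u>0,\qquad w_i(x,u)\ge w_i(y,u)\ \text{ for }u<0. \tag{4}$$

Indeed, $x_j-x_i\le y_j-y_i$ for every $j$, so $\tilde x_k-x_i\le\tilde y_k-y_i$ for $2\le k\le n$. By (1), $\kappa(x,x_i+u)\ge\kappa(y,y_i+u)$. By (2), both winners are $\ge i$ when $u>0$, and both are $\le i$ when $u<0$. Since $\sigma$ is non-increasing in the distance to $i$, (4) follows.

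If $x\le y$ and $x_i=y_i$, then $x_j-y_j$ is maximal at $i$, and (3) and (4) give $h_i(x)\ge h_i(y)$.

**(iii)** We first note that

$$h(y)\ge0\ \Rightarrow\ y_1>0,\qquad\qquad h(x)\le0\ \Rightarrow\ x_n<1. \tag{5}$$

Indeed, if $y_1=0$, the last unit $j$ with $y_j=0$ has a non-empty cell, and so $h_j(y)<0$. Likewise, if $x_n=1$, the first unit $j$ with $x_j=1$ has $h_j(x)>0$.

Now let $h(x)\le0\le h(y)$, and suppose that $r:=\max_j(x_j-y_j)>0$. Let $i$ be the *smallest* index attaining this maximum. By (5), $0<y_i<x_i<1$. Define

$$A(u):=w_i(x,u)\,\frac{f(x_i+u)}{f(x_i)},\qquad B(u):=w_i(y,u)\,\frac{f(y_i+u)}{f(y_i)}.$$

By $(LC)$, the function $a\mapsto f(a+u)/f(a)$ is non-increasing on $]0,1[$ when $u>0$, and non-decreasing when $u<0$. This includes the values of $a$ for which $a+u\notin\,]0,1[$, where the ratio is $0$. Together with (4), this gives $A\le B$ for $u>0$ and $A\ge B$ for $u<0$. Thus $u\,(B(u)-A(u))\ge0$ for every $u$. On the other hand, (3) gives

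$$\int u\,\big(B(u)-A(u)\big)\,du=\frac{h_i(x)}{f(x_i)}-\frac{h_i(y)}{f(y_i)}\le0 .$$

Hence $A=B$ almost everywhere.

We compare the left ends of the supports of $A$ and $B$. Let $\ell\in\{1,\dots,i\}$ be the smallest unit with $\sigma(\ell-i)>0$. For $u<0$, (1) and (2) show that

$$A(u)>0\iff u>\tilde x_\ell-x_i,\qquad\qquad B(u)>0\iff u>\tilde y_\ell-y_i.$$

Both thresholds are $\le0$, so they must be equal, that is, $\tilde x_\ell-\tilde y_\ell=r$. This is impossible. If $\ell=1$, then $\tilde x_\ell-\tilde y_\ell=0$. If $\ell\ge2$, then $\tilde x_\ell-\tilde y_\ell$ is the average of $x_\ell-y_\ell\le r$ and $x_{\ell-1}-y_{\ell-1}$, and the latter is $<r$ by the choice of $i$. Therefore $x\le y$.

**(iv)** This item is not needed for convergence. Let $h(x)=0$. By (5), $0<x_1$ and $x_n<1$. Whenever $x_j=x_{j+1}$,

$$0=h_j(x)-h_{j+1}(x)=\int(x_j-\omega)\big[\sigma(\kappa(x,\omega)-j)-\sigma(\kappa(x,\omega)-j-1)\big]f(\omega)\,d\omega .$$

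By (2) the integrand is non-negative, so it vanishes almost everywhere. By $(H_\sigma)$, the bracket is non-zero when the winner is $j-k_0$ or $j+k_0+1$. Hence:

$(*)$ *if $x_j=x_{j+1}$, each of the units $j-k_0$ and $j+k_0+1$ that exists has an empty cell.*

Suppose that $x_j=x_{j+1}$ for some $j$, and take the smallest such $j$. The cells of the units $k\le j$ are non-empty, because $\tilde x_k<x_k\le\tilde x_{k+1}$. So $(*)$ forces $j\le k_0$, whence $m:=j+k_0+1\le2k_0+1\le n$. By $(*)$ the cell of $m$ is empty, so $x_{m-1}=x_m$. Applying $(*)$ to this pair shows that the cell of $m-1-k_0=j$ is empty, a contradiction. ∎

### Proof of Proposition 2

Put $\tau_t:=\varepsilon_1+\dots+\varepsilon_t$ and fix a unit $i$. By the definition of $h$,

$$X_i^t=X_i^{t-1}-\varepsilon_t\,h_i(X^{t-1})+(M_t-M_{t-1}), \tag{6}$$

where $(M_t)$ is a martingale with $M_0=0$ and $|M_t-M_{t-1}|\le2\varepsilon_t$.

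**The noise.** Almost surely, for every $\delta>0$ there is a $T$ such that

$$|M_t-M_s|\le\delta\,(1+\tau_t-\tau_s)\qquad\text{for all }t\ge s\ge T. \tag{7}$$

If $\sum_t\varepsilon_t^2<+\infty$, this is immediate, since $M$ converges. Under $(S)$ we use the maximal Azuma–Hoeffding inequality [1, 12]: a martingale $(Z_m)_{0\le m\le N}$ with $Z_0=0$ and $|Z_m-Z_{m-1}|\le c_m$, for constants $c_m$, satisfies

$$\mathbb P\big(\max_m|Z_m|\ge\eta\big)\le2\exp\Big(-\frac{\eta^2}{2\sum_mc_m^2}\Big),\qquad\eta>0.$$

Cut time into the finite, non-empty blocks $I_p:=\{t\ge1:\ p\le\tau_t<p+1\}$, $p\in\mathbb N$. Let $b_p:=\max_{t\in I_p}\varepsilon_t$ and $D_p:=\max_{t\in I_p}|M_t-M_{\min I_p-1}|$. Since $\sum_{t\in I_p}\varepsilon_t\le2$, we have $\sum_{t\in I_p}(2\varepsilon_t)^2\le8b_p$. So for every $\eta>0$,

$$\sum_p\mathbb P(D_p\ge\eta)\le2\sum_pe^{-\eta^2/(16b_p)}\le2\sum_te^{-\eta^2/(16\varepsilon_t)}<+\infty .$$

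By the Borel–Cantelli lemma, $D_p\to0$ *a.s.* The times $s+1,\dots,t$ meet at most $2+\tau_t-\tau_s$ blocks, all with $p\ge\lfloor\tau_s\rfloor$, and each block contributes at most $2D_p$ to $|M_t-M_s|$. This proves (7).

**The upper limit.** Fix a sample path satisfying (7). Write $z:=\overline X$ and suppose that $h_i(z)>0$. Then there is a $\delta>0$ such that

$$x\in K,\quad x_j\le z_j+\delta\ \text{ for all }j,\quad x_i\ge z_i-3\delta\quad\Longrightarrow\quad h_i(x)\ge2\delta. \tag{8}$$

Otherwise, letting $\delta\to0$, compactness and continuity would give an $x\in K$ with $x\le z$, $x_i=z_i$ and $h_i(x)\le0$, contradicting Proposition 1(ii).

Choose $T$ so that (7) holds and so that, for $t\ge T$, we have $\varepsilon_t\le\delta$ and $X_j^t\le z_j+\delta$ for all $j$. Call a time $t\ge T$ *low* if $X_i^t<z_i-3\delta$. If $T\le s\le t$ and none of $s,\dots,t-1$ is low, then (6), (7) and (8) yield

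$$X_i^t\le X_i^s+\delta-\delta\,(\tau_t-\tau_s). \tag{9}$$

Since $\tau_t\to+\infty$ and $X_i^t\ge0$, a low time must exist. Let $t$ be any later time, and let $s-1$ be the last low time strictly before $t$. One iteration moves a weight by at most $\varepsilon_s\le\delta$, so $X_i^s<z_i-2\delta$. Then (9) gives $X_i^t<z_i-\delta$. This holds for all large $t$, which contradicts $z_i=\limsup_tX_i^t$. Hence $h_i(\overline X)\le0$.

**The lower limit.** The same argument applies to the bounded sequence $-X^t$ and to the function $x\mapsto-h(-x)$, which is continuous and cooperative on $-K$. It gives $h_i(\underline X)\ge0$. ∎

## 5 Conclusion

Once the weights are ordered, cooperativity gives $h(\overline X)\le0\le h(\underline X)$, and log-concavity turns this into $\overline X\le\underline X$. Existence of the equilibrium, its uniqueness and *a.s.* convergence are obtained together. The whole argument takes place on the closed set $K$, so neither irreducibility nor repulsion from the boundary has to be checked. As a result, the extra condition in (a) is unnecessary (trapezoidal densities vanishing at $0$ and $1$ are covered, for instance), and $(H_\sigma)$ serves only to separate the limiting weights. The proof depends on the order of the real line. It says nothing about the self-organization phase or about higher dimensions.
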